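# A Counting Proof of the Violation Bound for Convex Combinations of Solutions of Random Convex Programs

Claude

*Autonomous unpublished manuscript*

Abstract— **Consider n convex programs on a compact convex subset of $\mathbb R^d$ that have different linear costs and share N independent, identically distributed constraints. Calafiore and Lyons bounded the tail of the violation probability of a convex combination of their solutions by a binomial sum with nd terms. Their argument rests on the sharp bound for a single program, whose standard proofs solve a moment problem. We prove their theorem directly, the single-program case included. The binomial sum comes from a comparison of the coefficients of two polynomials, and the only other tools are Helly's theorem and the law of large numbers. We assume that, almost surely, every finite sample is feasible and the n solutions are unique. Nondegeneracy is not needed.**

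## I. Introduction

A decision computed from finitely many observations of an uncertain quantity may fail on the next observation. For *random convex programs* (RCPs), in which each observation contributes one convex constraint, the probability of such a failure can be controlled without knowing the distribution of the data. The first bounds are due to Calafiore and Campi [1], and the sharp binomial bound to Campi and Garatti [2]; see also [3]. Motivated by multi-agent consensus, Calafiore and Lyons [4, Thm. 2] extended the sharp bound to convex combinations of the solutions of $n$ programs with common constraints. Related bounds appear in [5].

The proof in [4] merges the $n$ programs into one program in $\mathbb R^{nd}$, checks that this program is nondegenerate, and invokes the sharp bound. The difficulty lies in that bound, which is the case $n=1$ of the theorem. In [2] it is obtained by solving a moment problem for fully supported programs and reducing the general case to these. In [6] it is recovered by duality for a generalized moment problem. The shortest earlier route known to us is that of Calafiore [7, Cor. 4.6], which applies to nondegenerate programs. It attaches auxiliary random marks to the observations, pads the set of support constraints to a fixed size, and verifies that the padded rule keeps the required structure. It then computes all moments of the padded violation probability and identifies a beta law by Hausdorff's theorem.

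This paper gives a proof that uses no product program, nondegeneracy hypothesis, padding, moments or beta distribution. We regard the sample as a subset of a large finite pool of constraints and count the subsets whose solutions violate at most $r$ constraints of the pool. Every subset that omits at most $r$ constraints is of this kind. By one polynomial division (Lemma 2), this trivial fact about very large subsets gives the required estimate for subsets of every size. Since the pool is finite, degeneracy is removed by one small relaxation of the constraints.

Several ingredients are borrowed. The passage from a convex combination to the union of $n$ violation events is from [4], and the use of Helly's theorem goes back at least to [1]. It is known that nondegenerate problems partition the subsets of their constraints into subcubes [8], [9]. Perturbing right-hand sides is a classical remedy for degeneracy [10], and [2] also perturbs the constraints. When all bases have the same size, exact counts of bases by their number of violated constraints were given by Clarkson [11] and by Gärtner and Welzl [12]. A finite pool followed by a limit is used in [13], for a more general class of decision rules and a bound with one more binomial term.

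Nor is it new that the bound survives degeneracy. For one program this is proved in [2] when the feasible sets have interior points, and [13] reports that Zhang and Yang removed that restriction. We know their work only through this report. Our contribution is the argument of Lemma 2, which treats bases of unequal sizes directly, and the short complete proof that it makes possible.

Section II fixes the setting and Section III states the theorem. Section IV derives the consensus guarantee, Section V illustrates the count, and Section VI concludes. The whole proof is in the Appendix.

## II. Preliminaries

### A. Random Convex Programs

Let $\Omega\subset\mathbb R^d$ be compact and convex, and let $\delta\in\Delta$ have distribution $\mathbb P$. Let $f(\cdot,\delta):\Omega\to\mathbb R$ be convex and lower semicontinuous for every $\delta$. (If infinite values are allowed, replace $f(\cdot,\delta)$ by the distance to $\{x\in\Omega:f(x,\delta)\le0\}$, or by $1$ if this set is empty. The constraint is unchanged.) As in [4], the events considered are taken to be measurable.

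Given a sample $\omega=(\delta^{(1)},\dots,\delta^{(N)})$ of independent draws from $\mathbb P$ and cost vectors $c_1,\dots,c_n$, consider

$$
\mathrm P_i[\omega]:\quad \min_{x\in\Omega}\ c_i^\top x\quad\text{s.t.}\quad f(x,\delta^{(j)})\le0,\quad j=1,\dots,N. \tag{1}
$$

*Assumption 1:* (a) For every $M$, with probability one, $M$ independently drawn constraints have a common feasible point in $\Omega$. (b) For the given $N$, with probability one, each $\mathrm P_i[\omega]$ has a unique optimal solution $x_i^*(\omega)$. ◇

*Definition 1 (Violation Probabilities):* For weights $\lambda_i\ge0$ with sum one, put $x_\lambda(\omega)=\sum_i\lambda_ix_i^*(\omega)$ and

$$
\begin{aligned}
V_\lambda(\omega)&=\mathbb P\{\delta: f(x_\lambda(\omega),\delta)>0\},\\
V(\omega)&=\mathbb P\{\delta: f(x_i^*(\omega),\delta)>0\text{ for some }i\}.
\end{aligned}
$$

◇

Convexity gives $f(x_\lambda,\delta)\le\max_i f(x_i^*,\delta)$, so

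$$
V_\lambda(\omega)\le V(\omega)\quad\text{for all }\lambda. \tag{2}
$$

We use Helly's theorem in the following form: if finitely many convex subsets of $\mathbb R^d$ have empty intersection, then so does a subfamily of at most $d+1$ of them.

### B. Multi-Agent Consensus

In a consensus protocol, agent $i$ starts from $x_i(0)=x_i^*(\omega)$ and repeatedly averages:

$$
x_i(t+1)=\sum_{j=1}^n a_{ij}(t)x_j(t),\qquad a_{ij}(t)\ge0,\quad\sum_{j=1}^na_{ij}(t)=1. \tag{3}
$$

## III. The Bound for Convex Combinations

Write

$$
\Phi(\epsilon;q,N)=\sum_{j=0}^{q}\binom Nj\epsilon^j(1-\epsilon)^{N-j}.
$$

The following is [4, Thm. 2] without its nondegeneracy hypothesis.

*Theorem 1:* Let Assumption 1 hold, let $N\ge nd-1$, and let $\epsilon\in(0,1]$. Then, for every choice of weights $\lambda$,

$$
\mathbb P^N\{V_\lambda(\omega)>\epsilon\}\le\mathbb P^N\{V(\omega)>\epsilon\}\le\Phi(\epsilon;nd-1,N). \tag{4}
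$$

◇

The proof is given in the Appendix.

*Remark 1:* Assumption 1(a) is the feasibility hypothesis of [4] with the sample sizes made explicit. For $N\ge d+1$ it follows, by Helly's theorem, from almost sure feasibility at size $N$ alone. For $N=nd-1$ the bound equals one. The only remaining case is $n=1$, $N=d$, and there feasibility at size $N$ alone does not imply (4). For example, take $d=N=1$, $\Omega=[0,1]$, $f(x,\delta)=|x-\delta|$ and $\delta$ uniform on $[0,1]$. Then $V=1$, whereas $\Phi(\epsilon;0,1)=1-\epsilon$. ◇

## IV. Application to Multi-Agent Consensus

The consensus guarantee [4, Thm. 3] follows for all agents and iterations at once.

*Theorem 2:* Under the hypotheses of Theorem 1, with probability at least $1-\Phi(\epsilon;nd-1,N)$ over $\omega$, the iterates (3) satisfy $\mathbb P\{\delta:f(x_i(t),\delta)>0\}\le\epsilon$ for all $i$ and all $t\ge0$. ◇

*Proof:* By induction on $t$, each $x_i(t)$ is a convex combination of $x_1^*,\dots,x_n^*$. By (2) its violation probability is at most $V(\omega)$. Now apply (4). ∎

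## V. Numerical Example

The count behind Theorem 1 can be followed by hand in a small case. Let $\Omega=[-5,5]$, and let one agent minimize $x$ while another maximizes it, so that $nd=2$. Take a pool of four constraints, numbered 1 to 4, which confine $x$ to

$$
[-1,1],\qquad[-2,3],\qquad[-3,2],\qquad[-4,4].
$$

Call a subset of the pool good if its two solutions together violate at most one constraint. The good subsets are those that contain 1, and those that omit 1 but contain 2 and 3. If each omitted constraint is marked by a factor $z$, they are enumerated by

$$
(1+z)^3+z(1+z)=(1+z)(1+3z+z^2).
$$

The proof of Lemma 2 shows that the factor $1+z$ and the initial terms $1+3z$ are forced by the parameters alone, and that the remaining terms are nonnegative. Since $(1+z)(1+3z)=1+4z+3z^2$, at least three of the six pairs of constraints must be good. In this example four are.

## VI. Conclusions

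For almost surely feasible RCPs with unique solutions on a compact convex domain, the bound of Calafiore and Lyons is the limit of an elementary inequality about subsets of a finite set. Convexity supplies a partition of these subsets in which each part prescribes at most $nd$ members. A polynomial division then produces the binomial sum.

## References

[1] G. Calafiore and M. C. Campi, "Uncertain convex programs: randomized solutions and confidence levels," *Math. Programming*, vol. 102, pp. 25–46, 2005.

[2] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optimization*, vol. 19, pp. 1211–1230, 2008.

[3] G. C. Calafiore, "Random convex programs," *SIAM J. Optimization*, vol. 20, pp. 3427–3464, 2010.

[4] G. C. Calafiore and D. Lyons, "Random convex programs for distributed multi-agent consensus," in *Proc. European Control Conf.*, Zürich, 2013.

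[5] S. Grammatico, X. Zhang, K. Margellos, P. Goulart, and J. Lygeros, "A scenario approach for non-convex control design," arXiv:1401.2200, 2014.

[6] M. C. Campi and S. Garatti, "Wait-and-judge scenario optimization," *Math. Programming*, vol. 167, pp. 155–189, 2018.

[7] G. C. Calafiore, "Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification," arXiv:2609.01355, 2026.

[8] J. Matoušek, "Removing degeneracy in LP-type problems revisited," *Discrete Comput. Geom.*, vol. 42, pp. 517–526, 2009.

[9] Y. Brise and B. Gärtner, "Clarkson's algorithm for violator spaces," arXiv:0906.4706, 2009.

[10] A. Charnes, "Optimality and degeneracy in linear programming," *Econometrica*, vol. 20, pp. 160–170, 1952.

[11] K. L. Clarkson, "A bound on local minima of arrangements that generalizes the upper bound theorem," *Discrete Comput. Geom.*, vol. 10, pp. 427–433, 1993.

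[12] B. Gärtner and E. Welzl, "A simple sampling lemma: analysis and applications in geometric optimization," *Discrete Comput. Geom.*, vol. 25, pp. 569–590, 2001.

[13] G. C. Calafiore, "Foundations and limits of risk guarantees for scenario decisions," arXiv:2612.34351, 2026.

## Appendix: Proof of Theorem 1

There are three steps. We partition the subsets of a finite pool of constraints, count within the partition, and let the pool grow. The first two steps are deterministic.

Let $H=\{1,\dots,M\}$. For disjoint $B,W\subseteq H$, define the *box*

$$
[B;W]=\{S\subseteq H:\ B\subseteq S,\ S\cap W=\emptyset\}.
$$

### a) The partition

Fix constraints $f_j=f(\cdot,\delta^{(j)})$, $j\in H$, with a common feasible point in $\Omega$. For $S\subseteq H$, let $x_i(S)$ denote the minimizer of $c_i^\top x$ over $\Omega$ under the constraints in $S$, whenever this minimizer is unique.

*Lemma 1:* The subsets of $H$ can be partitioned into boxes $[B;W]$ such that

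(i) $|B|\le nd$;

(ii) if $S\in[B;W]$ and $x_i(S)$ is defined, then every $j$ with $f_j(x_i(S))>0$ lies in $W$. ◇

*Proof:* A nonempty intersection of boxes $[B_i;W_i]$ is the box $[\bigcup_iB_i;\bigcup_iW_i]$. It therefore suffices to treat $n=1$ and then intersect the partitions of the $n$ agents. We drop the index $i$.

For $\tau>0$ and $\eta\in(0,\tau)^M$, let $y(S)$ be the unique minimizer of the strictly convex function $h(x)=c^\top x+\tau\|x\|^2$ on the nonempty compact convex set

$$
K(S)=\{x\in\Omega: f_j(x)\le\eta_j\text{ for all }j\in S\}.
$$

For each $\tau$, choose $\eta$ so that

$$
f_j(y(S))\ne\eta_j\quad\text{whenever }j\notin S. \tag{5}
$$

This is possible because $y(S)$ does not depend on $\eta_j$ when $j\notin S$. Indeed, if each coordinate of $\eta$ ranges over $q>M2^M$ values, then each pair $(S,j)$ excludes at most a fraction $1/q$ of the choices.

*Boxes.* Group the sets $S$ by the value of $y(S)$. For one such value $y=y(S_0)$, put

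$$
B=\{j\in H:f_j(y)=\eta_j\},\qquad W=\{j\in H:f_j(y)>\eta_j\}.
$$

If $y(S)=y$, then $S$ misses $W$ by feasibility and contains $B$ by (5). Moreover $y(B)=y$. Otherwise a short step from $y$ towards $y(B)$ would decrease $h$ and, by convexity, stay in $K(S_0)$, since the constraints in $S_0\setminus B$ are strict at $y$. Every $S\in[B;W]$ satisfies $y\in K(S)\subseteq K(B)$, and hence $y(S)=y$. So the group of $y$ is exactly $[B;W]$.

*Property (i).* The convex sets $K(\{j\})$, $j\in B$, and $L=\{x\in\Omega:h(x)<h(y)\}$ have empty intersection. By Helly's theorem, so does a subfamily of at most $d+1$ of them. This subfamily includes $L$, because all the other sets contain $y$. Thus $y(S)=y$ for some $S$ with $|S|\le d$, and such an $S$ contains $B$.

*Property (ii).* Suppose that $x(S)$ is defined, and let $\tau\to0$. Every cluster point of $y(S)$ satisfies $f_j\le0$ for $j\in S$, by lower semicontinuity. Its cost is at most $c^\top x(S)$, since $h(y(S))\le h(x(S))$. By uniqueness and compactness, $y(S)\to x(S)$. If $f_j(x(S))>0$, lower semicontinuity now gives $f_j(y(S))>\tau>\eta_j$ for all small $\tau$. There are finitely many pairs $(S,j)$, so one $\tau$ serves for all of them. ∎

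### b) The count

*Lemma 2:* Let the subsets of $H$ be partitioned into boxes $[B;W]$ with $|B|\le k$. Let $r\ge0$ be an integer with $m:=k+r\le M$, and call a set *good* if its box has $|W|\le r$. Then, for every $N$, there are at least as many good $N$-element sets as $N$-element sets with $k$ or more members in $\{1,\dots,m\}$. ◇

*Proof:* Let $G(z)=\sum_{S\text{ good}}z^{M-|S|}$. A box of good sets contributes $z^{|W|}(1+z)^{M-|B|-|W|}$, with $|B|+|W|\le m$. Hence

$$
G(z)=(1+z)^{M-m}g(z)
$$

for a polynomial $g$ with nonnegative coefficients.

Every set that omits at most $r$ elements of $H$ is good, because it omits all of its $W$. So $z^{r+1}$ divides

$$
(1+z)^M-G(z)=(1+z)^{M-m}\big((1+z)^m-g(z)\big),
$$

and therefore $g(z)$ agrees with $(1+z)^m$ up to degree $r$. Discarding the higher terms of $g$ gives, coefficient by coefficient,

$$
G(z)\ \ge\ (1+z)^{M-m}\sum_{l=0}^{r}\binom ml z^l .
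$$

The right side is the sum of $z^{M-|S|}$ over the sets $S$ that omit at most $r$ of the elements $1,\dots,m$, that is, contain at least $k$ of them. Compare the coefficients of $z^{M-N}$. ∎

### c) The limit

The first inequality in (4) follows from (2). The second is trivial for $\epsilon=1$, so let $\epsilon<1$. Extend $\omega$ to an infinite sequence of independent draws from $\mathbb P$. Put $k=nd$, $r=\lfloor\epsilon M\rfloor$ and $m=k+r$, where $M\ge N$ is large enough that $m\le M$.

With probability one, the first $M$ constraints have a common feasible point and $x_i(S)$ is defined for all $i$ and all $N$-element sets $S\subseteq H$. For such $S$, let $v_M(S)$ be the number of constraints in $H$ violated by at least one of $x_1(S),\dots,x_n(S)$. In the partition of Lemma 1, a set with $v_M(S)>\epsilon M$ is not good. By Lemma 2, there are at most $\sum_{j<k}\binom mj\binom{M-m}{N-j}$ such sets. All the variables $v_M(S)$ have the distribution of $v_M:=v_M(\{1,\dots,N\})$, so taking expectations gives

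$$
\Pr\{v_M>\epsilon M\}\ \le\ \sum_{j=0}^{k-1}\frac{\binom mj\binom{M-m}{N-j}}{\binom MN}. \tag{6}
$$

Let $M\to\infty$. Since $m/M\to\epsilon$, the $j$th term in (6) tends to $\binom Nj\epsilon^j(1-\epsilon)^{N-j}$. Given $\omega$, the constraints after the first $N$ are counted in $v_M$ independently, each with probability $V(\omega)$. Hence $v_M/M\to V(\omega)$ almost surely, by the law of large numbers. Fatou's lemma gives

$$
\mathbb P^N\{V(\omega)>\epsilon\}\le\liminf_{M\to\infty}\Pr\{v_M>\epsilon M\}\le\Phi(\epsilon;nd-1,N).
$$

This proves Theorem 1. ∎
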